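\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bhp}{\hat{\bp}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sT}{\mathsf{T}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\poi}{poi}
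\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\View}{View}
\DeclareMathOperator{\polylog}{polylog}

\title{Tight Bounds for Anonymized Histograms\\ in the Single-Message Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately an anonymized histogram can be computed in the shuffle model of $(\eps,\delta)$-differential privacy when each of $n$ users sends one message, using a common randomizer and public coins. Let $\eps\le1$, $\delta\le n^{-2}$ and $\kappa_n=\eps^{-1}\sqrt{\ln(1/\delta)/\ln n}$. The optimal expected $\ell_1$-error is $\Theta(n\min\{1,\kappa_n/\ln n\})$. For counting distinct elements it is $n^{1-\Theta(1/\kappa_n)}$, up to constant factors. For constant $\eps$ and inverse polynomial $\delta$ in this range, the two errors are $\Theta(n/\log n)$ and $n^{1-\Omega(1)}$. Our bounds give a negative answer to a question of Chen, Ghazi, Kumar and Manurangsi.

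For i.i.d.\ inputs, $O(\kappa_m m)$ users suffice to simulate the anonymized histogram of $m$ \emph{non-private} samples from a distribution that is $m^{-\Omega(1)}$-close to the true one up to relabeling. This holds on any alphabet, provided that $\delta\le1/m$ and $\ln(1/\delta)/\eps^2\le m$. In particular, for constant $\eps$ and $\delta=k^{-\Theta(1)}\le k^{-3}$, entropy on $k$ symbols can be estimated to constant accuracy with the non-private sample size $O(k/\log k)$.
\end{abstract}

\section{Introduction}

The \emph{anonymized histogram} of a dataset lists the multiplicities of its items in decreasing order, without saying which item has which multiplicity. Password frequency lists are one example~\cite{BDB16}. For i.i.d.\ data, it is all that one needs in order to estimate a label-invariant property such as entropy. The number of its non-zero entries is the answer to the \emph{Count Distinct} problem. We want to release it under differential privacy (DP).

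\begin{definition}[\cite{DMNS06,DKM06}]
A randomized map $\mathcal M$ on datasets of $n$ items is $(\eps,\delta)$-DP if $\Pr[\mathcal M(x)\in S]\le e^\eps\Pr[\mathcal M(x')\in S]+\delta$ for all events $S$ and all datasets $x,x'$ that differ in one user's item.
\end{definition}

With a trusted curator the problem is well understood. After work of Blocki et al.~\cite{BDB16} and Ald\`a and Simon~\cite{AS18}, Suresh~\cite{Sur19} obtained $\ell_1$-error $O(\sqrt{n\log(1/\eps)/\eps})$ for small $\eps$. Manurangsi~\cite{Man22} proved that this is optimal, and also settled the case of large $\eps$. In the non-interactive local model with $\eps=O(1)$, even Count Distinct requires error $\Omega(n)$~\cite{CGKM21}. Manurangsi therefore asked whether error $o(n)$ is possible in intermediate models such as the \emph{shuffle model}~\cite{BEM17,CSU19,EFM19}. Ghazi et al.~\cite{GKKM22} achieved $\tilde O_\eps(\sqrt n)$ by letting each user send many messages.

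The basic form of the shuffle model allows one message per user. This is the form obtained by anonymizing the reports of a local randomizer.

\begin{definition}
A \emph{single-message protocol} draws public coins $\omega$. Every user then applies the same randomizer $\cR_\omega$ to their item, with independent private coins, and obtains one message from a countable set. The analyzer's \emph{view} consists of $\omega$ and the multiset of the $n$ messages. The protocol is $(\eps,\delta)$-DP if this view is.
\end{definition}

Items come from an unbounded countable universe. The \emph{error} of a protocol is its expected error on the worst dataset.

For such protocols the existing evidence is negative. Chen et al.~\cite[Theorem 1.4]{CGKM21} proved that Count Distinct requires error $n/\polylog n$ for $\eps=O(1)$ and some $\delta=2^{-\polylog n}$. They asked whether the condition on $\delta$ can be relaxed to $\delta=n^{-\omega(1)}$~\cite[Section 1.4]{CGKM21}. We know of no earlier single-message protocol with error $o(n)$ for either problem when $\eps=O(1)$ and $\delta\le1/n$.

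\section{Our Contributions}

Throughout, $0<\eps\le1$, $\delta>0$, and
\[
\tau:=\frac{\ln(1/\delta)}{\eps^2},\qquad \kappa_n:=\sqrt{\frac{\tau}{\ln n}}.
\]
Thus $\kappa_n=\Theta(1)$ when $\eps$ is constant and $\delta$ is inverse polynomial. This one parameter governs all of our results, which are listed in Table~\ref{tab}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Problem & Bound & Previous work & This paper & Ref.\\\hline
Anonymized & Upper & $O(n)$ & $O(n\min\{1,\kappa_n/\ln n\})$ & Theorem~\ref{thm:alg}\\
histogram & Lower & $n/\polylog n$ $(*)$ & $\Omega(n\min\{1,\kappa_n/\ln n\})$ & Theorem~\ref{thm:lb}\\\hline
Count Distinct & Upper & $O(n)$ & $O(n^{1-c/\kappa_n})$ & Theorem~\ref{thm:alg}\\
 & Lower & $n/\polylog n$ $(*)$ & $\Omega(n^{1-C/\kappa_n})$ & Theorem~\ref{thm:lb}\\\hline
Entropy (users) & Both & -- & $\Theta(\kappa_k k/\ln k)$ & Theorem~\ref{thm:entropy}\\\hline
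\end{tabular}
\caption{Bounds for single-message protocols; $c$ and $C$ are absolute constants. Our error bounds assume $\delta\le n^{-2}$. The entries $(*)$ are from~\cite{CGKM21} and hold for some $\delta=2^{-\polylog n}$. The last row is for a small constant accuracy, with $\delta\le k^{-3}$ and $\tau\le k^{1/4}$.}
\label{tab}
\end{table}

For every $\delta\le n^{-2}$ we find the optimal error for anonymized histograms up to a constant factor. It is $o(n)$ if and only if $\tau=o(\ln^3n)$. This settles the question of~\cite{Man22} for single-message protocols in this range. The error is always $\Omega(n/\log n)$, so these protocols are almost quadratically worse than multi-message ones at constant $\eps$.

For Count Distinct we find the saving in the exponent up to a constant factor. Take $\eps$ constant. At inverse polynomial $\delta$ the error is $n^{1-\Omega(1)}$, which is polynomially smaller than for the whole histogram. At $\delta=n^{-\ln n}$ it is $n/2^{\Theta(\sqrt{\log n})}$. Hence the $n/\polylog n$ bound of~\cite{CGKM21} does \emph{not} extend to all $\delta=n^{-\omega(1)}$, although an $n^{1-o(1)}$ bound does. The error is at least $n/\polylog n$ exactly when $\ln(1/\delta)=\Omega(\ln^3n/(\ln\ln n)^2)$.

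Statistical inference is much cheaper than the worst-case bound suggests. Suppose that $\delta\le1/m$ and $\tau\le m$. Consider any non-private algorithm that reads the anonymized histogram of $m$ samples and tolerates a perturbation of the distribution by $m^{-1/200}$ in $\ell_1$. Theorem~\ref{thm:synth} lets us run it, as a black box, on the output of one fixed protocol with $O(\kappa_m m)$ users. Our lower bound for entropy shows that the factor $\kappa_m$ is necessary in the parameter range of Theorem~\ref{thm:entropy}.

\subsection{Proof Overview}

\paragraph{Algorithm.}
We hash the items and apply an asymmetric variant of RAPPOR~\cite{EPK14}. Each count then carries noise of variance $\Theta(\tau)$. The estimator of~\cite{GKKM22} inverts its noise exactly. For our noise, exact inversion multiplies the variance by $e^{\Theta(\tau)}$, which is too much. However, estimating $w^x$ for a count $x$ costs only a factor $e^{O(\tau|1-w|^2)}$. We can therefore learn a generating function of the histogram, with polynomially small relative error, at points within $O(1/\kappa_n)$ of $w=1$.

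Analytic continuation transfers this information to $w=0$, where the function counts distinct items. The use of complex analysis for such extrapolation comes from population recovery~\cite{MS13,PSW17}. To recover the whole histogram, we approximate Lipschitz test functions by exponential sums, one dyadic scale at a time.

\paragraph{Lower Bounds.}
As in~\cite{CGKM21}, we hide items with moment-matched counts~\cite{VV17,WY19} in a Poisson background of messages. Two changes make the bounds tight. First, we prove a converse to privacy amplification: after discarding very little mass, the likelihood ratio between the messages of two items has second moment $O(n/\tau)$. Second, we work with exact integer counts, which are all even under one hypothesis and all odd under the other. We obtain them by convolving a parity-preserving variant of \v{S}palek's dual polynomial for OR~\cite{Spa08} with itself. A separate short argument handles bounded $\kappa_n$.

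\paragraph{Simulating Non-Private Samples.}
The same generating function gives the expected numbers of items with each count in a sample that is $\Theta(\kappa_m)$ times smaller. The estimation error is polynomially small in relative terms, but an arbitrary test might still detect it. We show that, after a further constant-factor subsampling, the error has almost exactly the effect of a small change in the distribution. Repairing moments by a small perturbation is an idea of Valiant~\cite{Val11}.

\section{Notations and Preliminaries}

The letters $c,C$ denote positive absolute constants, which are fixed if they have a subscript. Asymptotic notation is uniform in $\eps$, $\delta$ and the protocol. We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$, $\poi_r(\lambda)=\Pr[\Poi(\lambda)=r]$ and $\bin_r(x,\theta)=\Pr[\Bin(x,\theta)=r]$. For a finite measure $\Lambda$ on a countable set, $\Poi(\Lambda)$ is the random multiset with independent multiplicities $\Poi(\Lambda(y))$.

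\subsection{Integer Partitions}

We identify anonymized histograms with elements $\bp=(p_1\ge p_2\ge\cdots)$ of the set $\cI_n$ of partitions of $n$. Let $\phi_{\ge r}(\bp)=|\{i:p_i\ge r\}|$ and
\[
A_\bp(w):=\sum_{r\ge1}\phi_{\ge r}(\bp)w^{r-1}=\sum_i\frac{1-w^{p_i}}{1-w}.
\]
Then $A_\bp(0)$ is the number of distinct items, and $|A_\bp|\le n$ on the closed unit disc.

For two summable multisets $\mathbf a,\mathbf b$ of non-negative reals, $\dist(\mathbf a,\mathbf b)$ is their $\ell_1$-distance after sorting in decreasing order and padding with zeros. We apply this to distributions through their probabilities. Computing the area between the two sorted diagrams in two ways gives
\begin{equation}\label{eq:area}
\dist(\mathbf a,\mathbf b)=\int_0^\infty\big|\,|\{i:a_i>x\}|-|\{i:b_i>x\}|\,\big|\,dx.
\end{equation}
Hence $\dist$ is subadditive under unions of multisets, and $\|\bp-\bq\|_1=\sum_r|\phi_{\ge r}(\bp)-\phi_{\ge r}(\bq)|$ for partitions~\cite{Sur19,Man22}.

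\subsection{Amplification and Approximation}

The first fact follows by substitution in~\cite[Theorem 3.1]{FMT21}.

\begin{fact}\label{fact:amp}
Let $C_0=10^4$, $\eps\le1$ and $\delta\le1/2$. Suppose that changing a randomizer's input changes the probability of any message by a factor of at most $3n/(C_0\tau)$. Then the multiset of messages of $n$ or more users is $(\eps,\delta)$-DP.
\end{fact}

The second consists of Jackson's theorem and Markov's bound on coefficients; see~\cite{DL93}.

\begin{fact}\label{fact:jackson}
If $g:[0,1]\to[-1,1]$ is $1$-Lipschitz and $T\ge1$ is an integer, some polynomial of degree at most $T$ is uniformly within $O(1/T)$ of $g$. The absolute values of its coefficients sum to $e^{O(T)}$.
\end{fact}

\section{Algorithm}\label{sec:alg}

\begin{theorem}\label{thm:alg}
For all large $n$, $\eps\le1$ and $\delta\le n^{-2}$, there is an $(\eps,\delta)$-DP single-message protocol whose output $\bhp$ satisfies, on every dataset with anonymized histogram $\bp\in\cI_n$,
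\[
\E\|\bhp-\bp\|_1=O\big(n\min\{1,\kappa_n/\ln n\}\big),\qquad
\E|\phi_{\ge1}(\bhp)-\phi_{\ge1}(\bp)|=O\big(n^{1-c/\kappa_n}\big).
\]
\end{theorem}

If $\kappa_n>\ln n$, a protocol that ignores the data meets both bounds. So assume that $\tau\le\ln^3n$, and set
\[
B=\lceil n^{4/3}\rceil,\qquad \beta=\frac{C_0\tau}{n},\qquad \rho=\frac1{\sqrt{320C_0}\,\kappa_n}.
\]
Then $\beta\le1$, $\rho\le10^{-3}$ and $32n\beta\rho^2=0.1\ln n$. Let $\cW$ be the union of the complex discs $|w-(1-s)|\le s/4$ over the $O(\log n)$ values $s=\rho(3/4)^i\ge1/(8n)$, where $i=0,1,\dots$. The protocol consists of Algorithms~\ref{alg:rand} and~\ref{alg:an}.

\begin{algorithm}[h]
\caption{Randomizer$_{B,\beta}(x)$}\label{alg:rand}
\begin{algorithmic}[1]
\STATE \textbf{Public coins:} a uniformly random hash function $h$ from items to $[B]$.
\STATE Draw $v_1,\dots,v_B$ independently, with $\Pr[v_j=i]=\beta^i/(1+\beta)^{i+1}$ for $i\ge0$.
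\STATE With probability $1/2$, increase $v_{h(x)}$ by one.
\RETURN the single message $(v_1,\dots,v_B)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Analyzer}\label{alg:an}
\begin{algorithmic}[1]
\STATE Let $\by$ be the sum of the $n$ messages, and let $G_w(y)=(2w-1)^y\,(1+2\beta(1-w))^n$.
\STATE Let $\hat A(w)=\sum_{j\in[B]}(1-G_w(y_j))/(1-w)$.
\RETURN $\bhp\in\cI_n$ minimizing $\sup_{w\in\cW}|\hat A(w)-A_{\bhp}(w)|$.
\end{algorithmic}
\end{algorithm}

The analysis rests on two lemmas. The first describes the estimator $G_w$, for any $B$ and any $\beta\le1$.

\begin{lemma}\label{lem:unbiased}
Fix $h$ and the dataset, and let $n_j$ be the number of users hashed to $j$. The $y_j$ are independent. If $|2w-1|\le1$, then $\E G_w(y_j)=w^{n_j}$ and
\[
\E|G_w(y_j)|^2\le e^{8n\beta|1-w|^2},\qquad \Var G_w(y_j)\le e^{8n\beta|1-w|^2}-1+n_j|1-w|^2.
\]
\end{lemma}

The second says that the values on $\cW$ approximately determine a partition.

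\begin{lemma}\label{lem:stable}
If $\bp,\bq\in\cI_n$ satisfy $|A_\bp-A_\bq|\le n^{7/8}$ on $\cW$, then
\[
|\phi_{\ge1}(\bp)-\phi_{\ge1}(\bq)|\le2n^{1-\rho/24}\quad\text{and}\quad\|\bp-\bq\|_1=O\big(n/(\rho\ln n)\big).
\]
\end{lemma}

We derive the theorem first.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\textbf{Privacy Analysis.} Fix $h$. Divide the probability of a message by its probability before Line 3. The quotient is $\frac12+\frac{1+\beta}{2\beta}\ind[v_{h(x)}\ge1]$. Changing $x$ therefore changes the probability by a factor of at most $2+1/\beta\le3/\beta$, and Fact~\ref{fact:amp} applies.

\textbf{Utility Analysis.} Let $\bp^h$ be the anonymized histogram of the hashed data. A given user's item collides with a different item of the dataset with probability at most $n/B$. Subadditivity gives $\E\|\bp-\bp^h\|_1\le2n^2/B\le2n^{2/3}$.

Now fix $h$. If $|2w-1|\le1$ and $0<|1-w|\le2\rho$, Lemma~\ref{lem:unbiased} and the inequality $e^x-1\le xe^x$ give
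\[
\E\hat A(w)=A_{\bp^h}(w),\qquad \Var\hat A(w)\le8Bn\beta\,n^{0.1}+n\le n^{1.44}.
\]
These conditions on $w$ hold on each disc of $\cW$, even after its radius is doubled. By Cauchy's formula, the supremum of $|\hat A-A_{\bp^h}|$ on a disc is at most twice its average on the doubled circle. Hence
\[
\E\sup_\cW|\hat A-A_{\bp^h}|=O(n^{0.72}\log n)\le n^{3/4}.
\]
Except with probability $2n^{-1/8}$, this supremum is at most $n^{7/8}/2$. In that case the choice of $\bhp$ ensures that Lemma~\ref{lem:stable} applies to $\bhp$ and $\bp^h$. The exceptional event and the hashing add $O(n^{7/8})$ to each expected error, which is within both bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
We have $y_j=S_j+W_j$, where $S_j\sim\Bin(n_j,1/2)$ and $W_j$ is a sum of $n$ geometric variables of mean $\beta$. All of these are independent. Put $z=2w-1$. Then $G_w(y_j)=z^{S_j}V$, where $V=z^{W_j}(1+\beta(1-z))^n$. We have $\E z^{S_j}=w^{n_j}$, $\E V=1$ and
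\[
\E|V|^2=\left(\frac{|1+\beta(1-z)|^2}{1+\beta(1-|z|^2)}\right)^n=\left(1+\frac{\beta(1+\beta)|1-z|^2}{1+\beta(1-|z|^2)}\right)^n\le e^{8n\beta|1-w|^2}.
\]
The sequence $i\mapsto z^i$ is bounded by one and is $|1-z|$-Lipschitz. Thus $\Var z^{S_j}\le|1-z|^2n_j/4=n_j|1-w|^2$. Finally, $\Var(z^{S_j}V)=\E|z^{S_j}|^2\Var V+\Var z^{S_j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The polynomial $F=(A_\bp-A_\bq)/(2n)$ is bounded by $1$ on the unit disc and by $n^{-1/8}$ on $\cW$. Let $a=1-\rho$, and consider the disc automorphism $\psi(w)=(w-a)/(1-aw)$. For $|\zeta|\le1/10$,
\[
|\psi^{-1}(\zeta)-a|=\frac{|\zeta|(1-a^2)}{|1+a\zeta|}\le\frac\rho4,
\]
so $\psi^{-1}(\zeta)\in\cW$. Hadamard's three-circle theorem for $F\circ\psi^{-1}$ gives
\[
|F(w)|\le n^{-\frac18\min\{1,\ \ln(1/|\psi(w)|)/\ln10\}}\qquad(|w|\le1).
\]
For $\rho\le s\le1$ we have $|\psi(1-s)|=(s-\rho)/(s+\rho-s\rho)\le1-\rho/s$. Therefore $|F(1-s)|\le n^{-\rho/(24s)}$, and the case $s=1$ is the first claim. The set $\cW$ contains $1-s$ for all $s\in[1/(8n),\rho]$. Writing $L=\rho\ln n$, we obtain
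\begin{equation}\label{eq:cont}
|F(1-s)|\le n^{-1/8}+e^{-L/(24s)}\qquad(1/(8n)\le s\le1).
\end{equation}

For the second claim we may assume that $L$ exceeds a large constant, since $\|\bp-\bq\|_1\le2n$. For a function $f$ with $f(0)=0$, let $\Delta(f)=\sum_if(p_i)-\sum_if(q_i)$. Choose $f$ to be piecewise linear, with slope on $[r-1,r]$ equal to the sign of $\phi_{\ge r}(\bp)-\phi_{\ge r}(\bq)$. Then $f$ is $1$-Lipschitz and $\Delta(f)=\|\bp-\bq\|_1$.

For $0\le i\le\lceil\log_2n\rceil$ let $f_i(x)=f(x)\,(1-|\log_2(x/2^i)|)_+$, with $f_i(0)=0$. These functions sum to $f$ on $\{0,\dots,n\}$. Define $g_i$ on $[0,1]$ by
\[
f_i(x)=2^iv(1-v)^2g_i(v),\qquad v=e^{-x/2^i},
\]
with $g_i(0)=g_i(1)=0$. The function $g_i$ vanishes outside $[e^{-2},e^{-1/2}]$. Its supremum and its Lipschitz constant are $O(1)$, because $y\mapsto2^{-i}f(2^iy)$ is $1$-Lipschitz and vanishes at $0$.

Replace $g_i$ by its degree-$T$ approximation from Fact~\ref{fact:jackson}, and call the resulting function $\tilde f_i(x)$. Then
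\[
\sum_i|f_i(x)-\tilde f_i(x)|\le\frac{Cx}T\sum_i\frac x{2^i}e^{-x/2^i}=O(x/T).
\]
It follows that $\Delta(f)\le O(n/T)+\sum_i|\Delta(\tilde f_i)|$.

As a polynomial in $v$, $\tilde f_i$ vanishes at $v=1$. Hence
\[
\tilde f_i(x)=2^i\sum_{l=1}^{T+3}b_{i,l}\big(1-e^{-lx/2^i}\big),\qquad\sum_l|b_{i,l}|\le e^{O(T)}.
\]
We have $\Delta(x\mapsto1-w^x)=2n(1-w)F(w)$. For $w=e^{-l/2^i}$, the number $1-w$ lies between $1/(8n)$ and $\min\{1,(T+3)/2^i\}$. So~\eqref{eq:cont} gives
\[
\sum_i|\Delta(\tilde f_i)|\le ne^{O(T)}\sum_i\Big(n^{-1/8}+e^{-\frac L{24}\max\{1,\,2^i/(T+3)\}}\Big)\le ne^{O(T)}e^{-L/24},
\]
where the last step uses $L\le\ln n$. Taking $T=\lfloor cL\rfloor$ with $c$ small gives $\Delta(f)=O(n/L)$.
\end{proof}

The search over partitions can be replaced by a linear program of polynomial size. The last proof also works for real vectors $(\phi_{\ge r})_{r\le n}$ that are non-negative, non-increasing and sum to $n$: sums over parts become sums with weights $\phi_{\ge r}-\phi_{\ge r+1}$. It suffices to fit real and imaginary parts on an $n^{-2}$-net of $\cW$, since $|A_\bp'|\le n^2$ there. Rounding each $\phi_{\ge r}$ to the nearest integer then at most doubles its error.

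\section{Lower Bounds}\label{sec:lb}

\begin{theorem}\label{thm:lb}
For all large $n$, $\eps\le1$ and $\delta\le n^{-2}$, every $(\eps,\delta)$-DP single-message protocol has $\ell_1$-error $\Omega(n\min\{1,\kappa_n/\ln n\})$ for the anonymized histogram and error $\Omega(n^{1-C/\kappa_n})$ for Count Distinct. This holds even when all items lie in $\{0,\dots,n\}$.
\end{theorem}

Fix a protocol for $n$ users. Given $\omega$, let $P$ be the distribution of $\cR_\omega(0)$ and $Q_j$ that of $\cR_\omega(j)$. For an integer $k$ and a random count $N$, define $\View_k(N)$ as follows. Draw $\omega$ and independent copies $N_1,\dots,N_k$ of $N$. Output $\omega$ together with the multiset consisting of $\Poi(\frac n2P)$ and, for each $j\in[k]$, $N_j$ independent messages from $Q_j$.

\begin{lemma}\label{lem:indist}
Let the protocol be $(\eps,\delta)$-DP with $\eps\le1$ and $\delta\le n^{-2}$. The total variation distance between $\View_k(N)$ and $\View_k(N')$ is $o(1)$ in each of the following cases.
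\begin{enumerate}
\item[(a)] We have $\tau\le\sqrt n$, $k\le n^2$ and $k\,\E N\le n^{1.1}$. The first $t=\lceil5\ln n\rceil$ moments of $N$ and $N'$ agree. For every $i$, both $\E\binom Ni$ and $\E\binom{N'}i$ are at most $(c_1\sqrt{\tau\ln n})^i/i!$, where $c_1$ is a suitable absolute constant.
\item[(b)] We have $k\le n$, and $N,N'$ are $\Bin(\lceil50\ln n\rceil,1/2)$ conditioned to be even and odd, respectively.
\end{enumerate}
\end{lemma}

The counts for case (a) are built from the next lemma. Its last inequality is needed only for entropy.

\begin{lemma}\label{lem:parity}
There are constants $c_2\in(0,1)$ and $C_2\ge1$ such that, for every integer $K\ge2$, some random variable $U$ on $\{0,\dots,K^2\}$ satisfies $\E[(-1)^UU^i]=0$ for $0\le i\le K$, and
\[
\Pr[U=0]\ge c_2,\qquad \E U\le C_2,\qquad \E[(-1)^UU\ln U]\ge c_2/3.
\]
\end{lemma}

Again we begin with the deduction of the theorem.

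\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Write $\kappa=\kappa_n$. If $\kappa>\ln n$, increase $\eps$ and $\delta$ within the allowed range until $\kappa=\ln n$, where both claimed bounds are $\Omega(n)$. So assume $\kappa\le\ln n$. Let $\kappa_0$ be a large constant.

Suppose first that $\kappa\ge\kappa_0$. Set $K=\lfloor c\kappa\rfloor\ge2$ with $c$ small, $t=\lceil5\ln n\rceil$, and $d=\lceil t/K\rceil\le2t/K$. Let $S$ be a sum of $d$ independent copies of $U$. For $i\le dK$, each monomial of $S^i$ has degree at most $K$ in some copy. Hence $\E[(-1)^SS^i]=0$. Let $N$ and $N'$ be $S$ conditioned to be even and odd. Their first $t$ moments agree, and their mean is at most $\mu:=C_2d$. Both are bounded by $dK^2\le2tK\le c_1\kappa\ln n=c_1\sqrt{\tau\ln n}$.

If $\kappa<\kappa_0$, take $N,N'$ from case (b), and set $\mu=\lceil50\ln n\rceil$.

In both cases let $k=\lfloor n/(400\mu)\rfloor=\Omega(n\kappa/\ln n)$. Lemma~\ref{lem:indist} applies. Form a dataset by giving item $j$ to $N_j$ users for each $j\in[k]$, and item $0$ to all other users. If $\sum_jN_j>n/4$, which has probability at most $0.01$, use an arbitrary dataset instead. Do the same with $N'$.

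Pad $\View_k(N)$ to $n$ messages with fresh samples from $P$. This produces the analyzer's view unless $\sum_jN_j>n/4$ or the Poisson background has more than $3n/4$ messages. The same holds for $N'$. So the views under the two hypotheses are within $0.02+o(1)$ in total variation.

The function $\bp\mapsto\sum_i\min_{z\in2\Z}|p_i-z|$ is $1$-Lipschitz in $\ell_1$. With probability at least $0.99$ it is at most $1$ under the even hypothesis, and likewise at least $k$ under the odd one. By Markov's inequality, a protocol with error $k/100$ would distinguish the hypotheses with advantage at least $0.9$. This proves the first bound.

For Count Distinct, let $\kappa\ge\kappa_0$. Under the odd hypothesis every $N'_j$ is positive. Under the even one, each $N_j$ is zero independently with probability at least $c_2^d$. Since $d=O(\ln n/\kappa)$ and $k=\Omega(n/d)$, we have
\[
g:=kc_2^d=\Omega(n^{1-C/\kappa}).
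\]
For large $\kappa_0$ this is $\Omega(\sqrt n)$, so at least $g/2$ of the $N_j$ are zero with probability $1-o(1)$. The same testing argument shows that the error is $\Omega(g)$.

Finally, enlarge $C$ so that $C\ge\kappa_0$. For $\kappa<\kappa_0$ we then need only a bound of $\Omega(1)$. This holds because there are neighboring datasets with one and two distinct items.
\end{proof}

\subsection{A Converse to Amplification}

\begin{lemma}\label{lem:converse}
Let the protocol be $(\eps,\delta)$-DP, with $n$ large, $\eps\le1$, $\delta\le n^{-2}$ and $\tau\le\sqrt n$. For every $j$ and $\omega$ there is a subset $E$ of the support of $P$ such that
\[
\sum_{y\in E}\frac{Q_j(y)^2}{P(y)}\le\frac{C_1n}\tau\quad\text{for every }\omega,\qquad\text{and}\qquad\E_\omega\,Q_j(E^c)\le2\delta^{2/3}.
\]
\end{lemma}

\begin{proof}
Write $Q=Q_j$. Let $X_1,\dots,X_n$ be independent copies of $Q(y)/P(y)$ for $y\sim P$, and let $\bar X$ be their average. On multisets in the support of $P$, the likelihood ratio between the datasets $(j,0,\dots,0)$ and $(0,\dots,0)$ is $\bar X$. Privacy therefore gives $\E_\omega\eta\le\delta$, where
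\[
\eta=\eta(\omega):=Q(\{y:P(y)=0\})+\E(\bar X-e^\eps)_+.
\]
Put $\delta_1=\delta^{1/3}$. The assumptions give $\eps^2\ge n^{-1/2}$, and hence $8\delta_1\le\eps^2$ and $1/n\le\eps/2$. If $\eta>\delta_1$, take $E=\emptyset$; this happens with probability at most $\delta^{2/3}$. Otherwise take $E=\{y:P(y)>0,\ Q(y)\le7\eps nP(y)\}$, and fix such an $\omega$.

\emph{The discarded mass.} Let $X'=\bar X-X_1/n$. Then $\E X'\ge1-\eta-1/n$. Using $e^\eps\le1+2\eps$,
\[
\E(e^\eps-X')_+=e^\eps-\E X'+\E(X'-e^\eps)_+\le2\eps+2\eta+1/n\le3\eps.
\]
So $X'\ge e^\eps-6\eps$ with probability at least $1/2$, independently of $X_1$. If in addition $X_1>7\eps n$, then $1-e^\eps/\bar X\ge\eps/4$. By symmetry among the $X_i$,
\[
\E(\bar X-e^\eps)_+=\E\big[X_1(1-e^\eps/\bar X)_+\big]\ge\frac\eps8\,\E\big[X_1\ind[X_1>7\eps n]\big].
\]
Hence $Q(E^c)\le8\eta/\eps$. Since $8\delta/\eps\le\delta^{2/3}$, the second claim follows.

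\emph{The second moment.} Let $Y_i=X_i\ind[X_i\le7\eps n]$. We must bound $\E Y_1^2$. Note that $\E Y_1=Q(E)\in[1-\eps,1]$. The martingale $Z_i=\sum_{l\le i}(Y_l-\E Y_l)$ therefore satisfies $Z_n-3\eps n\le n(\bar X-e^\eps)$. Doob's inequality for the submartingale $(Z_i-3\eps n)_+$ gives
\[
\Pr\Big[\max_{i\le n}Z_i\ge4\eps n\Big]\le\delta_1/\eps\le\delta_1^{1/2}.
\]
We iterate this in the manner of Hoffmann-J{\o}rgensen~\cite{Hof74}. Restart the walk whenever it has gained at least $4\eps n$ since the last restart. Each such gain is less than $11\eps n$. So $Z_n\ge11l\eps n$ requires at least $l$ restarts, and this has probability at most $\delta_1^{l/2}$. With $\lambda=\ln(1/\delta_1)/(44\eps n)$, we get
\[
\E e^{\lambda Z_n}\le\sum_{l\ge0}\delta_1^{-(l+1)/4}\delta_1^{l/2}\le1/\delta_1.
\]
Now use independence, the inequality $e^x\ge1+x+x_+^2/2$, and $\ln(1/\delta_1)\le n$:
\[
1+\frac{\lambda^2}2\E(Y_1-1)_+^2\le\E e^{\lambda(Y_1-\E Y_1)}\le\delta_1^{-1/n}\le1+\frac{2\ln(1/\delta_1)}n.
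\]
Thus $\E(Y_1-1)_+^2=O(n/\tau)$, and $\E Y_1^2\le2+2\E(Y_1-1)_+^2=O(n/\tau)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:indist}}

For fixed $\omega$, we change $N_j$ to $N'_j$ for one $j$ at a time. Adding the independent messages of the other items cannot increase total variation distance. So in each step it suffices to consider the background $\Poi(\Lambda)$, where $\Lambda=\frac n2P$, together with the messages of item $j$.

We use operators on signed measures over multisets, with the $\ell_1$ norm. The operator $\sT_y$ adds one copy of $y$ to the multiset, and $\sI$ is the identity. The $\sT_y$ commute and have norm one.

\begin{proof}[Proof of case (a)]
For every $j$, delete the messages of item $j$ that fall outside the set $E$ of Lemma~\ref{lem:converse}. Under either hypothesis, this changes the outcome with probability at most $2\delta^{2/3}k\,\E N=o(1)$.

Fix $\omega$ and $j$, and let $\tilde Q$ be the restriction of $Q_j$ to $E$. Then $\sum_{y\in E}\tilde Q(y)^2/\Lambda(y)\le s:=2C_1/\tau$. A user with item $j$ now acts as $\sI+\sD$, where $\sD=\sum_y\tilde Q(y)(\sT_y-\sI)$.

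For $a\ge0$ we have $e^{a\sD}\Poi(\Lambda)=\Poi(\Lambda+a\tilde Q)$. Its density with respect to $\Poi(\Lambda)$, at a multiset $S$, is
\[
L_a(S)=e^{-a\tilde Q(E)}\prod_{y\in S}\big(1+a\tilde Q(y)/\Lambda(y)\big).
\]
The mass of each $S$ is an entire function of $a$, so this formula gives the density of $e^{a\sD}\Poi(\Lambda)$ for all complex $a$. The Poisson generating function yields $\E|L_a|^2\le e^{|a|^2s}$, and thus $\|e^{a\sD}\Poi(\Lambda)\|_1\le e^{|a|^2s/2}$. Cauchy's estimate on the circle $|a|=\sqrt{i/s}$ gives
\[
\|\sD^i\Poi(\Lambda)\|_1\le i!\,(es/i)^{i/2}.
\]
Expand $\E(\sI+\sD)^N=\sum_i\E\binom Ni\sD^i$, and likewise for $N'$. The terms with $i\le t$ agree. Hence the two laws differ in norm by at most
\[
\sum_{i>t}\left(\frac{es\,c_1^2\tau\ln n}i\right)^{i/2}\le2^{-t}\le n^{-3}
\]
when $c_1$ is small enough. Summing over $k\le n^2$ steps finishes this case.
\end{proof}

\begin{proof}[Proof of case (b)]
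Let $L=\lceil50\ln n\rceil$ and $a=2n/L$. Fix $\omega$ and $j$, and write $Q=Q_j$. Let $\theta$ be the total mass of $\min\{Q,aP\}$. Decompose $Q=\theta Q'+(1-\theta)Q''$ into probability distributions, where $\theta Q'=\min\{Q,aP\}$. Let $\sT,\sT',\sT''$ add one message drawn from $Q,Q',Q''$, respectively. The difference of the two laws is
\[
2\Big(\frac{\sI-\sT}2\Big)^L\Poi(\Lambda)=2\Big(\theta\,\frac{\sI-\sT'}2+(1-\theta)\frac{\sI-\sT''}2\Big)^L\Poi(\Lambda).
\]
With $\lambda=\theta L/4$ we have $\Lambda\ge\lambda Q'$, so $\Poi(\Lambda)=e^{\lambda(\sT'-\sI)}\Poi(\Lambda-\lambda Q')$. Let $f_{i,l}$ be the coefficient of $z^l$ in $(\frac{1-z}2)^ie^{\lambda(z-1)}$. By the binomial theorem, the norm of the difference is at most $2\,\E_{i\sim\Bin(L,\theta)}\sum_l|f_{i,l}|$.

On the unit circle, this generating function has modulus $s^ie^{-2\lambda s^2}$, where $s=|1-z|/2$. Bound each coefficient by the average modulus, and then average over $i$. Since $\theta L=4\lambda$,
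\[
\E_i|f_{i,l}|\le\max_{0\le s\le1}e^{-\theta L(1-s)-2\lambda s^2}=e^{-\theta L/2}.
\]
Moreover, $\sum_{l>3L}|f_{i,l}|\le\Pr[\Poi(\lambda)>2L]\le e^{-L}$. The norm is therefore $O(Le^{-\theta L/2})$.

It remains to use privacy. Let $E=\{y:Q(y)>aP(y)\}$. Then $P(E)\le1/a$ and $\theta L/2=LQ(E^c)/2+nP(E)$. Compare the probability that no message lies in $E$ on the datasets $(0,\dots,0)$ and $(j,0,\dots,0)$. Privacy gives $\E_\omega\eta'\le\delta$, where
\[
\eta':=(1-P(E))^{n-1}\big(1-P(E)-e^\eps Q(E^c)\big)_+.
\]
If $Q(E^c)\ge1/12$, then $e^{-\theta L/2}\le n^{-2}$. Otherwise $\eta'\ge\frac12e^{-nP(E)}$, because $P(E)=O(\ln n/n)$. In both cases $e^{-\theta L/2}\le n^{-2}+2\eta'$. Averaging over $\omega$ and summing over $k\le n$ steps gives a distance of $O(L/n)=o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:parity}}

\begin{proof}
Let $\mathcal S=\{i^2:0\le i\le K\}\cup\{2,3\}$. \v{S}palek's construction~\cite{Spa08} uses the squares and the point $2$. Adding $3$ makes the mean bounded, and makes consecutive elements $0,1,2,3,4,9,16,\dots$ alternate in parity.

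For $a\in\mathcal S$, let $\Pr[U=a]$ be proportional to $\prod_{b\in\mathcal S\setminus\{a\}}|b-a|^{-1}$. Because of the alternation, $\prod_{b\ne a}(b-a)$ has sign $(-1)^a$. The partial fraction expansion of $\prod_{b\in\mathcal S}(b+u)^{-1}$ thus gives
\begin{equation}\label{eq:pf}
\E\Big[(-1)^U\frac u{U+u}\Big]=\Pr[U=0]\prod_{b\in\mathcal S\setminus\{0\}}\frac b{b+u}\qquad(u>0).
\end{equation}
As $u\to\infty$, the right side decays like $u^{-K-2}$. Expanding the left side in powers of $1/u$ proves the moment identities.

For $1\le i\le K$ and $a\in\{2,3\}$, direct computation gives
\[
\frac{\Pr[U=i^2]}{\Pr[U=0]}=\frac{K!^2}{(K-i)!\,(K+i)!}\cdot\frac{12}{|i^2-2|\,|i^2-3|},\qquad
\frac{\Pr[U=a]}{\Pr[U=0]}=\frac6a\prod_{l=1}^K\Big|1-\frac a{l^2}\Big|^{-1}.
\]
The first ratio is $O(i^{-4})$ and the second is $O(1)$, uniformly in $K$. This proves $\Pr[U=0]\ge c_2$ and $\E U\le C_2$.

Finally, $x\ln x=\int_0^\infty\big(\frac x{1+u}-1+\frac u{x+u}\big)du$ for $x\ge0$. By the moment identities,~\eqref{eq:pf} and $\sum_{b\ne0}1/b<3$,
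\[
\E[(-1)^UU\ln U]=\Pr[U=0]\int_0^\infty\prod_{b\ne0}\frac b{b+u}\,du\ge c_2\int_0^\infty e^{-3u}du=\frac{c_2}3.\qedhere
\]
\end{proof}

\section{Estimating Symmetric Properties}\label{sec:sym}

In this section the users hold independent samples from an unknown distribution $\cD$ on a countable set.

\begin{theorem}\label{thm:synth}
Let $m$ be large, $\eps\le1$, $\delta\le1/m$ and $\tau\le m$. There is an $(\eps,\delta)$-DP single-message protocol with $O(\kappa_m m)$ users and output in $\cI_m$ that has the following property. For every $\cD$ there is a random distribution $\cD'$ such that:
\begin{enumerate}
\item $\dist(\cD,\cD')\le m^{-1/200}$ always. If $\cD$ has support size $k$, then $\cD'$ has support size at most $2k+m$.
\item The law of the output is within $m^{-1/200}$ in total variation of the law obtained by drawing $\cD'$ and then taking the anonymized histogram of $m$ independent samples from $\cD'$.
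\end{enumerate}
\end{theorem}

The next theorem is an application, and it shows that the factor $\kappa_m$ is needed. Its proof is in Appendix~\ref{app:entropy}.

\begin{theorem}\label{thm:entropy}
There is $\alpha_0>0$ such that the following holds for every fixed $\alpha\in(0,\alpha_0]$, all large $k$, $\eps\le1$, $\delta\le k^{-3}$ and $\tau\le k^{1/4}$. To estimate the entropy of every distribution on $\{0,\dots,k\}$ within $\pm\alpha$, with probability $2/3$, by an $(\eps,\delta)$-DP single-message protocol, $\Theta_\alpha(\kappa_kk/\ln k)$ users are necessary and sufficient.
\end{theorem}

The main tool for Theorem~\ref{thm:synth} expresses a binomial law, very accurately, as a signed mixture of Poisson laws with moderate weights. We prove it in Appendix~\ref{app:mix}.

\begin{lemma}\label{lem:mix}
There is a constant $\gamma\in(0,1/2]$ such that, for all integers $r,t\ge1$, there are reals $c_{r,v}$, supported on $v\in[2r+2t]$, with
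\[
\sum_v|c_{r,v}|\le e^{3t}\quad\text{and}\quad\Big|\bin_l(r,\gamma)-\sum_vc_{r,v}\poi_l(\gamma v)\Big|\le e^{-1000t}\quad\text{for all }l\ge0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:synth}]
Set
\[
\rho=\frac1{\sqrt{320C_0}\,\kappa_m},\quad n=\Big\lceil\frac{2m}{\gamma\rho}\Big\rceil,\quad \beta=\frac{C_0\tau}n,\quad B=\lceil m^{4/3}\rceil,\quad R=\lceil m^{0.04}\rceil.
\]
Then $32n\beta\rho^2=0.1\ln m$, and $\beta=o(1)$ because $\tau\le m$. There are $2n$ users, who run Algorithm~\ref{alg:rand}. The analyzer runs Algorithm~\ref{alg:syn}. Privacy follows exactly as in Theorem~\ref{thm:alg}.

\begin{algorithm}[h]
\caption{Sampler}\label{alg:syn}
\begin{algorithmic}[1]
\STATE Split the messages at random into two halves, with sums $\by'$ and $\by$.
\STATE Let $\tilde\lambda_j=2\rho(y'_j-n\beta)$ and $H=\{j\in[B]:\tilde\lambda_j\ge R\}$.
\STATE For $r\in[8R]$, let $\hat\phi_r$ be the coefficient of $z^r$ in $\sum_{j\notin H}G_{1-\rho+\rho z}(y_j)$.
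\STATE For $l\in[m]$, let $\pi_l=\sum_{r=1}^{8R}\hat\phi_r\bin_l(r,\gamma)+m^{0.9}\sum_{v=1}^{17R}\poi_l(\gamma v)$.
\STATE Independently create $\Poi((\pi_l)_+)$ symbols with count $l$ for each $l\in[m]$, and one symbol with count $\Poi(\gamma\tilde\lambda_j)$ for each $j\in H$.
\RETURN the anonymized histogram of $m$ of these occurrences, sampled without replacement (any element of $\cI_m$ if there are fewer than $m$).
\end{algorithmic}
\end{algorithm}

Let $M=\rho n=\Theta(m)$. Give item $x$ the weight $\mu_x=M\cD(x)$, and let $\lambda_j=\sum_{h(x)=j}\mu_x$. Given $h$, the two halves are distributed as the messages of two independent groups of $n$ users.

\textbf{Accuracy of the estimates.} The Chernoff bounds for binomial variables and for sums of geometric variables, together with $n\beta\rho^2=O(\ln m)$, show that with probability $1-O(1/m)$,
\[
|\tilde\lambda_j-\lambda_j|\le C\big(\sqrt{\lambda_j\ln m}+\ln m\big)\quad\text{for all }j.
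\]
On this event $\lambda_j\ge R/2$ for $j\in H$, and $\lambda_j\le2R$ for $j\notin H$. Consequently
\begin{equation}\label{eq:heavy}
|H|\le2M/R,\qquad\sum_{j\in H}|\tilde\lambda_j-\lambda_j|=O\big(M\sqrt{\ln m/R}\big).
\end{equation}
Let $\Gamma_j$ be the sum of $\mu_x\mu_{x'}$ over unordered pairs of distinct items hashed to $j$, and let $\Gamma=\sum_j\Gamma_j$. Since $\E\Gamma\le M^2/B$, we have $\Gamma\le m^{3/4}$ except with probability $O(m^{-1/12})$. Fix $h$ and the first half so that both events hold.

Call an item $x$ of the support \emph{light} if $h(x)\notin H$. For $r\ge1$ put $\phi_r=\sum_{x\text{ light}}\poi_r(\mu_x)$. We claim that, except with probability $O(m^{-0.1})$,
\begin{equation}\label{eq:light}
|\hat\phi_r-\phi_r|\le m^{0.8}\quad\text{for all }r\in[8R].
\end{equation}
Apply Lemma~\ref{lem:unbiased} on the circle $|z|=1$. Given the inputs of the second half, $\hat\phi_r$ has mean $\sum_{j\notin H}\bin_r(n_j,\rho)$ and variance at most $Bm^{0.1}$. Changing one input changes this mean by at most $2\rho$, so its variance over the inputs is $O(n\rho^2)=O(m)$ by the Efron--Stein inequality. Hence $\Var\hat\phi_r=O(m^{1.44})$.

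Next, $\E\hat\phi_r=\sum_{j\notin H}\bin_r(n,\lambda_j/n)$. By Le Cam's Poisson approximation, this is within $\sum_{j\notin H}\lambda_j^2/n\le2R$ of $\sum_{j\notin H}\poi_r(\lambda_j)$. The latter sum is within $2\Gamma$ of $\phi_r$. To see this, give every item an independent $\Poi(\mu_x)$ count. Merging the $g$ items with positive counts in bucket $j$ changes the number of counts equal to $r$ by at most $2\binom g2$, and $\E\binom g2\le\Gamma_j$. Chebyshev's inequality and a union bound now prove~\eqref{eq:light}. Fix also a second half for which it holds.

\textbf{Explaining the error by a perturbation.} Apply Lemma~\ref{lem:mix} with $t=\lceil(\ln m)/200\rceil$. For $v\in[17R]$ put
\[
\sigma_v=m^{0.9}+\sum_{r=1}^{8R}(\hat\phi_r-\phi_r)c_{r,v}.
\]
This range of $v$ contains the supports of all the weights used. The sum is $O(Rm^{0.8}e^{3t})=O(m^{0.86})$, so $0\le\sigma_v\le2m^{0.9}$.

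Form a random multiset $\bu$ from the following parts, with all Poisson variables independent:
\begin{itemize}
\item one copy of $\tilde\lambda_j$ for each $j\in H$;
\item $\Poi(1)$ copies of $\mu_x$ for each light $x$;
\item $\Poi(\sigma_v)$ copies of $v$ for each $v\in[17R]$.
\end{itemize}
Treat each entry $u$ of $\bu$ as a separate symbol, and give it an independent $\Poi(\gamma u)$ count. The symbols of the first part behave exactly as in Line 5. Among the other symbols, the numbers with count $l=1,2,\dots$ are independent Poisson variables, by Poisson splitting. Their means are
\[
\pi'_l=\sum_{x\text{ light}}\poi_l(\gamma\mu_x)+\sum_v\sigma_v\poi_l(\gamma v)=\sum_{r\ge1}\phi_r\bin_l(r,\gamma)+\sum_v\sigma_v\poi_l(\gamma v).
\]
Therefore, for $l\in[m]$,
\[
\pi'_l-\pi_l=\sum_{r>8R}\phi_r\bin_l(r,\gamma)+\sum_{r\le8R}(\hat\phi_r-\phi_r)\Big(\sum_vc_{r,v}\poi_l(\gamma v)-\bin_l(r,\gamma)\Big).
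\]
The second sum is $O(Rm^{0.8}m^{-5})$. For the tails, use $\Pr[\Poi(\mu)>r]\le\mu\Pr[\Poi(\mu)\ge r]$. Light weights are at most $2R$, so $\sum_{r>8R}\phi_r\le Me^{-\Omega(R)}$. In the same way, $\sum_{l>m}\pi'_l\le e^{-\Omega(m)}$. Since $\pi'_l\ge0$, we conclude that
\[
\sum_{l\le m}|(\pi_l)_+-\pi'_l|+\sum_{l>m}\pi'_l=O(1/m).
\]
The laws $\Poi(a)$ and $\Poi(b)$ are within $|a-b|$ in total variation. So the multiset of positive counts in Line 5 is within $O(1/m)$ of the one generated from $\bu$.

\textbf{The perturbation is small.} We compare $\bu$ with $\boldsymbol\mu=(\mu_x)_x$ part by part. For $j\in H$,
\[
\lambda_j-\max_{h(x)=j}\mu_x\le\lambda_j-\frac1{\lambda_j}\sum_{h(x)=j}\mu_x^2=\frac{2\Gamma_j}{\lambda_j}\le2\Gamma_j.
\]
Together with~\eqref{eq:heavy}, this puts the first part within $4\Gamma+O(M\sqrt{\ln m/R})$ of the weights that are not light. At most $M/s$ weights exceed $s$. So by~\eqref{eq:area}, the second part has expected distance at most $\int_0^{2R}\sqrt{M/s}\,ds=O(\sqrt{MR})$ from the light weights. The third part has expected sum $O(m^{0.9}R^2)$.

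Altogether $\E\dist(\bu,\boldsymbol\mu)\le m^{0.98+o(1)}$. Hence $\dist(\bu,\boldsymbol\mu)\le m^{0.99}$ except with probability $m^{-0.01+o(1)}$. If $\cD$ has support size $k$, the size of $\bu$ is $|H|$ plus a Poisson variable of mean at most $k+o(m)$. It is thus at most $2k+m$, except with probability $e^{-\Omega(m)}$.

When all these events hold, let $\cD'$ be $\bu$ normalized to sum to one. Otherwise let $\cD'=\cD$. Then $\dist(\cD,\cD')\le2m^{0.99}/M\le m^{-0.01}$. In the first case, the counts generated from $\bu$ form an i.i.d.\ sample from $\cD'$ whose size is Poisson with mean $(2+o(1))m$. Except with probability $e^{-\Omega(m)}$, Line 6 then extracts $m$ independent samples from $\cD'$. The exceptional probabilities sum to at most $m^{-1/200}$ for large $m$.
\end{proof}

\section{Discussion and Open Questions}

For $\eps\le1$ and $\delta\le n^{-2}$, the single-message error of anonymized histograms is now known up to a constant factor. Several finer questions remain.
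\begin{itemize}
\item \textbf{The Exponent for Count Distinct.} The constants $c$ and $C$ in our two bounds are far apart. What is the optimal exponent at, say, $\eps=1$ and $\delta=n^{-2}$?
\item \textbf{Message Length.} A message in Section~\ref{sec:alg} has $n^{1/3+o(1)}$ non-zero entries in expectation, and we have not tried to reduce this. Our lower bounds allow messages of any length. Can the same errors be attained with $O(\log n)$ bits?
\item \textbf{Beyond One Common Randomizer.} Lemma~\ref{lem:converse} uses the fact that users with the same item send independent and identically distributed messages. It does not cover user-specific randomizers or two messages per user. Is error $n^{1-\Omega(1)}$ possible for the whole histogram with two messages?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

\begin{proof}
Let $b=\lceil\sqrt{r/t}\rceil$. For $|\zeta|\le1/3$ define
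\[
u(\zeta)=\frac{\ln(1+\zeta)}b,\qquad F(\zeta)=\big((1+u(\zeta))e^{-u(\zeta)}\big)^r.
\]
Here $|u(\zeta)|\le1/(2b)$. Since $|\ln(1+u)-u|\le|u|^2$ for $|u|\le1/2$, we have $|F|\le e^{t/4}$. Thus the $i$-th Taylor coefficient of $F$, which is real, has absolute value at most $e^{t/4}3^i$.

Let $F_t$ be the Taylor polynomial of degree $t$. Define the weights by the identity
\[
e^{ru}F_t(e^{bu}-1)=\sum_vc_{r,v}e^{vu}.
\]
They are supported on integers $v$ with $r\le v\le r+bt\le2r+2t$. Also $\sum_v|c_{r,v}|\le e^{t/4}\sum_{i\le t}6^i\le e^{3t}$.

Put $u=\gamma(z-1)$. The two sequences in the lemma have generating functions $(1+u)^r$ and $\sum_vc_{r,v}e^{vu}$. It suffices to bound their difference for $|z|=1$. On this circle, $|u|\le2\gamma$ and $\mathrm{Re}\,u=-|u|^2/(2\gamma)$. We choose a small constant $\eta$, and then a much smaller constant $\gamma\le\eta/2$.

If $b|u|\le\eta$, then $\zeta=e^{bu}-1$ satisfies $|\zeta|\le\eta$ and $u(\zeta)=u$. The difference is
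\[
|e^{ru}|\,|F(\zeta)-F_t(\zeta)|\le2e^{t/4}(3\eta)^{t+1}\le e^{-1000t}
\]
when $\eta$ is small enough.

If $b|u|>\eta$, then $b\ge2$, so $b^2\le4r/t$ and $r|u|^2\ge t\eta^2/4$. We have $|1+u|^2=1-(1/\gamma-1)|u|^2\le e^{-|u|^2/(2\gamma)}$. Hence $|1+u|^r$, and $|e^{vu}|$ for every $v\ge r$, are at most $e^{-t\eta^2/(16\gamma)}$. The difference is at most $(1+e^{3t})e^{-t\eta^2/(16\gamma)}$, which is at most $e^{-1000t}$ when $\gamma$ is small enough.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

\begin{proof}
\textbf{Upper bound.} Without privacy, $m=\Theta_\alpha(k/\ln k)$ samples suffice to estimate the entropy of any distribution on $3k$ symbols within $\pm\alpha/2$, with probability $0.9$~\cite{VV17,WY16}. By randomly relabeling the symbols and reordering the samples, we may assume that the estimator reads only the anonymized histogram.

Run this estimator on the output of Theorem~\ref{thm:synth}. The protocol uses $O_\alpha(\kappa_kk/\ln k)$ users. The distribution $\cD'$ has at most $3k$ symbols, and it is within $\eta=m^{-1/200}$ of $\cD$ after relabeling. By the standard continuity bound for entropy, the two entropies differ by at most $\eta\ln(3k/\eta)=o(1)$. So the estimate is within $\pm\alpha$ with probability $0.9-o(1)$.

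\textbf{Lower bound.} Adding users with the same randomizer preserves privacy, and the analyzer can discard the surplus messages at random. It therefore suffices to rule out $n=\lfloor c\kappa_kk/\ln k\rfloor$ for a small constant $c$. For large $k$ we have $\sqrt k\le n\le k^{9/8}$. Hence $\delta\le n^{-2}$, $\tau\le\sqrt n$ and $k\le n^2$.

Take $U$ from Lemma~\ref{lem:parity} with $K=t=\lceil5\ln n\rceil$. Let $V$ and $V'$ be $U$ conditioned to be even and odd. Let $N\sim\Poi(nV/k)$ and $N'\sim\Poi(nV'/k)$. Then $\E\binom Ni=\E(nV/k)^i/i!$, and likewise for $N'$. So the first $t$ moments agree and $k\,\E N\le C_2n$. Moreover, $nt^2/k\le c_1\sqrt{\tau\ln n}$ when $c$ is small. Thus Lemma~\ref{lem:indist}(a) applies.

Let $V_1,\dots,V_k$ be the copies of $V$ underlying $\View_k(N)$. Let $\cD$ be proportional to $(2,V_1/k,\dots,V_k/k)$. Adding $\Poi(\frac{3n}2P)$ to the view gives the messages of an i.i.d.\ sample from $\cD$ whose size is Poisson with mean at least $2n$. With probability $1-o(1)$ we can subsample $n$ of them. The same processing applies to $V'$. So the analyzer's views under the two priors on $\cD$ are within $o(1)$ in total variation.

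Writing $\bar V=\frac1k\sum_jV_j$, the entropy of $\cD$ is
\[
\ln(2+\bar V)+\frac{\bar V\ln k-2\ln2-\frac1k\sum_jV_j\ln V_j}{2+\bar V}.
\]
Since $V_j\le t^2$, both averages are within $k^{-1/3}$ of their means with probability $1-o(1)$. Also $\E V=\E V'=\E U$. Under the two priors, the entropy is therefore within $o(1)$, with probability $1-o(1)$, of two fixed values that differ by
\[
\frac{2\,\E[(-1)^UU\ln U]}{2+\E U}\ge\frac{2c_2}{3(2+C_2)}=:3\alpha_0.
\]
An estimate within $\pm\alpha_0$ with probability $2/3$ would distinguish the views with advantage $1/3-o(1)$. This is a contradiction.
\end{proof}

\end{document}
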